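# Calibration Cannot Fill a Hole: Logit Biases and Sharp Prompt Complexity for Bayes Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention over sampled prompt latents needs about $m^{p/2}$ keys to resolve the posterior of a $p$-dimensional latent from $m$ observations. We ask what the keys beyond that threshold are worth when the head is *calibrated*, that is, when each key receives the best logit bias that can be fixed before the query. Let $\lambda$ be the number of keys per posterior cell where the prompt is sparsest. Without biases, the expected log-loss regret against continuum attention is at least of order $1/\lambda$. With designed keys it is $\exp\{-\Theta(\lambda^{2/p})\}$. We prove that a calibrated random prompt follows a third law. In analytic curved exponential families on closed manifolds,

$$-\log(\text{regret})\sim\min_{0<s\le\frac p2\log m}\big\{s+(v_p\lambda/s)^{2/p}\big\}.$$

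This is a Lifshitz tail with exponent $2/(p+2)$, followed by a regime governed by the largest hole in the prompt. The constant $v_p$ is the least volume on which a band-limited function with negative integral can be negative. We have $v_1=2\pi$ and explicit bounds in higher dimensions. The law determines the prompt length needed for regret $\varepsilon$ up to a factor $1+o(1)$. Sampling the keys instead of designing them costs a factor of order $\min\{\log(1/\varepsilon),\log m\}$.

## 1 Introduction

The paper *Reweighting Cannot Resolve a Continuum* [1] compares two dictionaries that are fixed before the query. One uses the prompt latents as keys. The other uses a designed net, with quadrature masses as logit biases. Both need order $m^{p/2}$ keys, so randomness does not affect the exponent of $m$.

The two dictionaries differ in their biases as well as their positions. A head cannot move the prompt latents, but it could learn to discount crowded keys and favor isolated ones. **Can biases make a random prompt as good as a designed one?** We show that they cannot, and we compute how close they come.

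**Why log-loss.** An atomic posterior is always at total variation distance one from a continuous posterior, yet the two can make almost identical predictions. We therefore measure the excess next-token log-loss over continuum attention, summed along the query. The optimal biases are the population minimizers of the usual training objective.

| Keys | Biases | Keys for regret $\varepsilon$, in units of $m^{p/2}$ |
|---|---|---|
| Sampled | none | $\gtrsim e^{\ell}$, for expected regret (Prop. 3.4) |
| Sampled | optimal | $\asymp\ell^{p/2}\min\{\ell,\log m\}$, with sharp constant (Cor. 3.3) |
| Designed | optimal | $\asymp\ell^{p/2}$ (Prop. 3.4) |

*Table 1: The cost of accuracy, with $\ell=\log(1/\varepsilon)$. All entries concern the range (2) below.*

**The rarity-versus-visibility argument.** The following heuristic explains the answer. Measure length in posterior widths. Observation noise damps frequency $K$ in the prior by $e^{-K^2/2}$, so a discrepancy at that frequency costs $e^{-K^2}$ in log-loss. Calibration should therefore push the discrepancy between dictionary and prior to high frequencies.

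Softmax weights are nonnegative, and this limits how far the discrepancy can be pushed. A suitably shaped hole of volume $v_pK^{-p}$ remains visible at frequency $K$, however the surrounding keys are weighted. Such a hole has probability $e^{-s}$, where $s=v_p\lambda K^{-p}$, so holes of this size contribute $e^{-s-K^2}$. There are only about $m^{p/2}$ posterior cells, so holes with $s>\frac p2\log m$ do not occur. Optimizing over the remaining $s$ gives the law.

The main difficulty is to show that holes are the only obstruction, without losing the constant. There are infinitely many quadrature constraints, and they couple distant keys. Lemma 5.1 reduces them to translates of a finite list of bounded holes, each of nearly critical volume or more.

**Scope.** As in Sections 3–4 of [1], the context is known. The head uses exact likelihood logits. Its biases may depend on all the keys and on $m$, but not on the query. Tempered logits and interpolating readouts are outside this class.

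**Contributions.**

(i) *A regret law with matching constants.* We find the logarithmic asymptotics of the optimal regret, in probability over the prompt, in every fixed dimension (Theorem 3.1).

(ii) *The price of sampling.* We obtain a sharp threshold for prompt length and separate calibrated prompts from both unbiased prompts and designed nets (Corollary 3.3, Proposition 3.4).

(iii) *A local criterion for positive quadrature.* For any $v<v_p$, a set supports positive band-limited quadrature once it meets the integer translates of finitely many sets of volume greater than $v$ (Lemma 5.1).

**Related work.** The model and the $m^{p/2}$ threshold are from [1]. Equally weighted random atoms approximate a Gaussian mixture at a polynomial rate [4]. For designed atoms, Ma, Wu and Yang [10] determine the optimal order in the one-dimensional Gaussian model. The last row of Table 1 is an analogue of their result and serves here as a baseline.

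Optimizing nonnegative weights on a sample is the subject of black-box importance sampling [8] and positive kernel quadrature [6]. The closest result is that of Neumayer, Schäfer and Ullrich [12]: order $D\log D$ suitably sampled nodes carry a positive rule that is exact on a given $D$-dimensional space. The relevant dimension here is $m^{p/2}\ell^{p/2}$, so this route asks for order $m^{p/2}\ell^{p/2}\log m$ keys. We show that the factor $\log m$ can be replaced by $\min\{\ell,\log m\}$, prove that no weights do better, and identify the leading constant. The passage from positivity to weights by duality is standard [11, 12]. For Sobolev integration with signed weights, random nodes lose only a constant factor [7], in contrast with Table 1.

The constant $v_p$ belongs to a classical family of extremal problems. Babenko [2] solved the periodic one-dimensional version. Logan's problem [9, 5] minimizes a radius instead of a volume, and our upper bound on $v_p$ uses Yudin's construction [14]. The balance between the rarity of a hole and its spectral cost is that of Donsker and Varadhan [3] for Brownian motion among Poisson traps. The largest-hole regime parallels Sznitman's quenched asymptotics, and Lemma 5.1 plays the role of his coarse-graining of obstacles [13]. The proofs do not use their theorems.

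## 2 Setup

Observations follow an exponential family

$$p(y\mid x)\propto\exp\{\eta(x)^\top T(y)-A(\eta(x))\}$$

with respect to a fixed carrier measure. Write $\mu=\nabla A\circ\eta$. The pullback Fisher metric $G$ has distance $d_G$ and volume measure $\mathrm{vol}$. Put $d_m=\sqrt m\,d_G$.

**Assumption 2.1.** *$\mathcal X$ is a compact connected real-analytic manifold of dimension $p\ge1$ without boundary. The family is regular and minimal. The map $\eta$ is real-analytic and injective, with full-rank Jacobian. The prior $\bar\pi$ has a continuous positive density with respect to $\mathrm{vol}$. The keys $\mathcal D_n=\{x_1,\dots,x_n\}$ are i.i.d. with a continuous positive density $\varrho$ with respect to $\mathrm{vol}$.*

Prompts drawn from the prior have $\varrho=\bar p/\sqrt{\det G}$, in the notation of [1].

Let $P_x$ be the law of $m$ independent observations at $x$, and let $P_Q=\int P_x\,Q(dx)$. After $t$ query tokens, a dictionary head gives key $x_i$ the logit $\log q_i+\sum_{s\le t}\log p(y_s\mid x_i)$ and the value $p(\cdot\mid x_i)$. Its output is the Bayes predictive law for $Q=\sum_iq_i\delta_{x_i}$. By the chain rule, its cumulative regret against continuum attention is

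$$\mathcal R(Q)=\mathrm{KL}(P_{\bar\pi}\|P_Q).\tag{1}$$

The calibrated regret $\mathcal R^*(\mathcal D)$ is the infimum of (1) over probability measures $Q$ on $\mathcal D$.

Throughout, $m\to\infty$ and

$$\lambda:=n\,m^{-p/2}\min_{\mathcal X}\varrho\to\infty,\qquad\log\lambda=o(\log m).\tag{2}$$

We set $R=\lambda^8$ and $\tau=e^{-\lambda^3}$.

Composing a finite analytic atlas with affine maps gives, for each $z\in\mathcal X$, a parametrization $\chi_z^0$ with $\chi_z^0(0)=z$ in which $G$ is the identity at $0$. The chart at posterior scale is $\chi_z(u)=\chi_z^0(u/\sqrt m)$.

### 2.1 The critical hole volume

Let $B_r$ be the closed ball of radius $r$ in $\mathbb R^p$, and let $|E|$ denote Lebesgue measure. Let $\mathcal B_K$ be the space of real continuous integrable functions whose transform $\hat f(\xi)=\int f(u)e^{-i\xi\cdot u}du$ vanishes outside $B_K$. These functions are entire, vanish at infinity, and satisfy $\|f\|_\infty+\|\nabla f\|_\infty\le C_K\|f\|_1$. Define

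$$v_p:=\inf\Big\{|\{f<0\}|:\ f\in\mathcal B_1,\ \int f<0\Big\}.$$

By scaling, the same infimum over $\mathcal B_K$ is $v_pK^{-p}$.

**Lemma 2.2 (Size of the constant).** *Let $\Delta_p$ be the best lattice sphere-packing density in $\mathbb R^p$, and let $j$ be the first positive zero of the Bessel function $J_{p/2-1}$. Then*

$$(4\pi)^p\Delta_p/|B_1|\le v_p\le(2j)^p|B_1|.$$

*In particular $v_1=2\pi$ and $45.5<v_2<72.7$.* (Proof: Appendix B.)

## 3 Calibration: the Regret Law

**Theorem 3.1 (Optimal biases on a random prompt).** *Under Assumption 2.1 and (2),*

$$\frac{-\log\mathcal R^*(\mathcal D_n)}{I_m}\xrightarrow{P}1,\qquad I_m=I_m(\lambda):=\min_{0<s\le\frac p2\log m}\Big\{s+\Big(\frac{v_p\lambda}{s}\Big)^{2/p}\Big\}.$$

(Proof: Appendix E.)

The minimizer is $s_*=\min\{s_0,\frac p2\log m\}$, where $s_0=(2/p)^{p/(p+2)}(v_p\lambda)^{2/(p+2)}$. Hence

$$I_m=\begin{cases}\dfrac{p+2}{2}\Big(\dfrac2p\Big)^{p/(p+2)}(v_p\lambda)^{2/(p+2)},&s_0\le\frac p2\log m,\\[2ex]\dfrac p2\log m+\Big(\dfrac{2v_p\lambda}{p\log m}\Big)^{2/p},&s_0\ge\frac p2\log m.\end{cases}$$

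The regimes meet at regret $m^{-p(p+2)/4+o(1)}$. In both,

$$c\lambda^{2/(p+2)}\le(v_p\lambda/s_*)^{2/p}\le I_m\le C\lambda^{2/p}.\tag{3}$$

**Example 3.2 (Von Mises observations).** Take the circle model of [1, Appendix H.1] without warping, so that $G$ is constant, and draw the keys uniformly. Then $\pi\lambda=n/(2\sqrt{mG})$. Down to regret $m^{-3/4}$,

$$\mathcal R^*(\mathcal D_n)=\exp\Big\{-(3+o_P(1))\Big(\frac{n^2}{4mG}\Big)^{1/3}\Big\}.$$

**Corollary 3.3 (Sharp prompt complexity).** *Suppose $\ell=\log(1/\varepsilon)\to\infty$ and $\log\ell=o(\log m)$. Put*

$$s_\varepsilon=\min\Big\{\frac{2\ell}{p+2},\ \frac p2\log m\Big\},\qquad n^*=\frac{m^{p/2}}{v_p\min\varrho}\;s_\varepsilon(\ell-s_\varepsilon)^{p/2}.$$

*For each fixed $\delta\in(0,1)$, the probability that $\mathcal R^*(\mathcal D_n)\le\varepsilon$ tends to one if $n\ge(1+\delta)n^*$, and to zero if $n\le(1-\delta)n^*$.* (Proof: Appendix E.)

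**Proposition 3.4 (The two baselines).** *Under Assumption 2.1 and (2):*

(a) *Designed keys satisfy $-\log\inf_{\#\mathcal D\le n}\mathcal R^*(\mathcal D)\asymp\lambda^{2/p}$.*

(b) *Keys drawn from $\bar\pi$ and used without biases satisfy $\mathbb E\,\mathcal R(\frac1n\sum_i\delta_{x_i})\ge c/\lambda$.*

(Proof: Appendix E.)

**Remark 3.5 (Where to sample).** The rate depends on the key distribution only through $\min\varrho$, and it does not otherwise involve $\bar\pi$. The Jeffreys distribution, for which $\varrho$ is constant, therefore uniquely minimizes $n^*$ for every admissible prior. In [1, Remark F.1] it is optimal for the worst query. After calibration it is also optimal for the average query.

## 4 Holes: the Lower Bound

Fix $F\in\mathcal B_1$ with $\int F<0$. Call $z\in\mathcal X$ *$K$-vacant* if no key lies in

$$\{\chi_z(u):\ |u|\le R,\ F(Ku)<0\}.$$

**Proposition 4.1 (Holes cost regret).** *Let $K\to\infty$ with $K=O(\lambda)$. Suppose a key set $\mathcal D$ has $\vartheta m^{p/2}$ points that are $K$-vacant and at mutual $d_m$-distance at least $R^2$, where $\vartheta\ge\sqrt\tau$. Then*

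$$\mathcal R^*(\mathcal D)\ge\lambda^{-C}\,\vartheta\,e^{-K^2-CK}.$$

*Proof sketch.* A windowed copy of $F(K\cdot)$ is nonnegative at every key and has negative prior mean. Undoing the Gaussian noise gives an almost unbiased estimator of this function from the query, of size about $e^{K^2/2}$. The sum of these estimators over the holes distinguishes $P_{\bar\pi}$ from every $P_Q$. Full proof: Appendix C. □

## 5 Local Quadrature: the Upper Bound

The converse rests on a statement that involves no statistics.

**Lemma 5.1 (Finitely many holes suffice).** *For each $v\in(0,v_p)$ there are $\epsilon>0$ and a finite family $\mathcal H$ of subsets of $\mathbb R^p$, each a finite union of closed cubes with total volume greater than $v$, with the following property. If $S\subset\mathbb R^p$ meets $k+H$ for all $k\in\mathbb Z^p$ and $H\in\mathcal H$, then*

$$\int f\ge\epsilon\|f\|_1\quad\text{for every }f\in\mathcal B_1\text{ that is nonnegative on }S.$$

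(Proof: Appendix B.)

No such family exists for $v>v_p$, as one sees by taking $S=\{f\ge0\}$ for a near-minimizer $f$ in the definition of $v_p$.

Fix $v$ and $\mathcal H$. Choose sites $z_j$ forming a maximal $1/\lambda$-separated set for $d_m$, and write $\chi_j=\chi_{z_j}$. Their Voronoi cells $C_j$ have prior masses $a_j\asymp\lambda^{-p}m^{-p/2}$. Put

$$S_j=\{u:\ |u|<R,\ \chi_j(u)\in\mathcal D\}\cup\{u:\ |u|\ge R\}.$$

Call site $j$ *$K$-full* if the dilated set $(K+1)S_j$ meets every $k+H$.

**Proposition 5.2 (Calibration at a local bandwidth).** *Assign to each site either $K_j=0$ or a number $K_j\ge2$ for which it is $K_j$-full. Suppose $\bar K=\max_jK_j=O(\lambda)$. Then for every fixed $b>1$,*

$$\mathcal R^*(\mathcal D)\le\lambda^Ce^{C\bar K}M_b\,\Sigma^{1-1/b},$$

*where*

$$\Sigma=\sum_ja_je^{-K_j^2},\qquad M_b=\Big(\int(1+d_m(x,\mathcal D))^{2b}\,\bar\pi(dx)\Big)^{1/b}.$$

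*Proof sketch.* Split the prior into overlapping pieces of posterior width. Lemma 5.1 and duality replace piece $j$ by a positive measure on the keys that agrees with it up to frequency $K_j$. The likelihood is within about $e^{-K_j^2/2}$ of a function with that bandwidth. A large hole lowers the bandwidth of nearby pieces only, which is why the factor $\log m$ can be avoided. Full proof: Appendix D. □

## 6 Discussion

Sampled and designed keys share the threshold $m^{p/2}$, but above it they convert keys into accuracy at different rates. Biases correct the ordinary fluctuations of a prompt, which account for the $1/\lambda$ regret of unbiased attention. The regret that remains comes from rare empty regions.

We have not evaluated $v_p$ for $p\ge2$. For $p=2$, Lemma 2.2 places the first-regime exponent between $13.5\sqrt\lambda$ and $17.1\sqrt\lambda$. If its upper bound is sharp, that exponent equals $\min_U\{\lambda|U|+4\lambda_1(U)\}$, where $\lambda_1(U)$ is the first Dirichlet eigenvalue of an open set $U$. This is the Donsker–Varadhan variational problem. The identity holds for $p=1$, and we leave it open otherwise. Latent spaces with boundary are not covered, and we do not address whether training finds the optimal biases.

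## A Charts, a Window, and the Likelihood

**Conventions.** Statements hold for large $m$. Constants $c,C$ may depend on the model and on fixed choices such as $F,v,b,\delta$. Constants in $O(\delta)$ depend only on $p$. By (2), every fixed power of $R$ is $m^{o(1)}$, and $e^{O(\lambda^2)-c\sqrt R}=o(\tau)$.

Both $\eta$ and $\mu$ are embeddings of a compact manifold. Thus $|\eta(x)-\eta(x')|$ and $|\mu(x)-\mu(x')|$ are comparable to $d_G(x,x')$. The one-observation divergence $\mathrm{KL}(x\|x')$ is comparable to $d_G(x,x')^2$. Uniformly in $z$ and $|u|\le R^2$,

$$d_m(z,\chi_z(u))=|u|+o(1),\qquad d\,\mathrm{vol}=(1+o(1))\,m^{-p/2}du.$$

Let $\bar T$ be the block mean of $T$, and put $\Xi_x=\sqrt m(\bar T-\mu(x))$. Under $P_x$, each moment of $\Xi_x$ is bounded uniformly in $x$ and $m$. Chernoff's bound gives

$$P_x(|\Xi_x|>t)\le Ce^{-ct^2},\qquad0\le t\le\sqrt m.\tag{4}$$

Below, $W$ is a standard Gaussian vector in $\mathbb R^p$.

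**Lemma A.1 (Window).** *There is a radial $w\in\mathcal B_1$ with $w\ge0$, $w(0)>0$, $\int w=1$ and*

$$|w(u+it)|\le Ce^{|t|-c\sqrt{|u|}},\qquad u,t\in\mathbb R^p.$$

*Proof.* We use Ingham's classical product $\sigma(\zeta)=\prod_{k\ge1}\operatorname{sinc}(\alpha\zeta/k^2)$. Since $|\operatorname{sinc}\zeta|\le e^{|\operatorname{Im}\zeta|}\min\{1,1/|\zeta|\}$,

$$|\sigma(\zeta)|\le e^{2\alpha|\operatorname{Im}\zeta|}\,2^{-\lfloor\sqrt{\alpha|\zeta|/2}\rfloor}.$$

Take $\alpha=1/(4\sqrt p)$, average $\prod_i\sigma(u_i)^2$ over rotations, and normalize. The Paley–Wiener theorem gives the band limit. □

Let $\varphi(x)=\eta(x)^\top\bar T-A(\eta(x))$, let $\hat x$ maximize $\varphi$, and put $L_y(x)=e^{m(\varphi(x)-\varphi(\hat x))}$. Define the set of typical queries

$$\mathcal G=\{y:\ \min_x|\Xi_x|\le R\}.$$

By (4), $P_x(\mathcal G^c)=o(\tau)$ uniformly in $x$.

**Lemma A.2 (The likelihood is nearly band-limited).** *For $y\in\mathcal G$:*

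(a) *If $|\Xi_x|\le R$, then $d_m(x,\hat x)\le CR$.*

(b) *For all $x$, $e^{-Cd_m(x,\hat x)^2}\le L_y(x)\le e^{-cd_m(x,\hat x)^2}$. In particular $\int L_y\,d\bar\pi\asymp m^{-p/2}$.*

(c) *If $d_m(z,\hat x)\le2R$ and $K\ge2$, there is $f\in\mathcal B_K$ with $\|f\|_\infty\le C$ and*

$$\sup_{|u|\le R}|L_y(\chi_z(u))-f(u)|\le Ce^{-K^2/2+CK}+\tau.$$

*Proof.* We have

$$\varphi(x')-\varphi(x)=-\mathrm{KL}(x\|x')+(\eta(x')-\eta(x))^\top(\bar T-\mu(x)).$$

Taking $x'=\hat x$ gives (a). Next take $x=\hat x$. The residual $\bar T-\mu(\hat x)$ is $O(R/\sqrt m)$, and by stationarity it is orthogonal to the tangent space of $\eta(\mathcal X)$ at $\eta(\hat x)$. The last term is therefore $O(d_G(x',\hat x)^2R/\sqrt m)$, which gives (b).

For (c), the function $\varphi\circ\chi_z^0$ extends holomorphically, with uniform bounds, to a fixed complex ball. Its Hessian at $0$ is $-\mathrm{Id}+O(R/\sqrt m)$, because $|\bar T-\mu(z)|\le CR/\sqrt m$. Write $\hat x=\chi_z(\hat u)$ and $\Lambda=m^{1/7}$. Taylor expansion at the critical point $\hat u$ gives, for complex $|\zeta|\le\Lambda$,

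$$L_y(\chi_z(\hat u+\zeta))=e^{-\zeta\cdot\zeta/2}E(\zeta),\qquad|E(\zeta)|\le e^{C\Lambda^3/\sqrt m}\le2.$$

By Cauchy's estimate, the homogeneous part of $E$ of degree $d$ is bounded by $2(|\zeta|/\Lambda)^d$. Let $E_0$ be the Taylor polynomial of degree $\lfloor\Lambda\rfloor$. Then $|E-E_0|\le4\cdot2^{-\Lambda}\le\tau$ for $|\zeta|\le4R$. Since $d!\le\Lambda^d$ for $d\le\Lambda$, we also have $|E_0(\zeta)|\le2e^{|\zeta|}$ on all of $\mathbb C^p$.

The Fourier transform of $e^{-|\zeta|^2/2}E_0(\zeta)$ equals $(2\pi)^{p/2}e^{-|\xi|^2/2}\,\mathbb EE_0(W-i\xi)$. Its modulus is at most $Ce^{-|\xi|^2/2+|\xi|}$. Multiply it by a smooth radial cutoff with values in $[0,1]$, equal to one on $B_{K-1}$ and supported in $B_K$. Inverting and translating by $\hat u$ gives $f$. □

## B Band-Limited Functions

**Proof of Lemma 2.2.** Let $\mathcal L$ be a lattice whose dual $\{\xi:\xi\cdot\mathcal L\subset2\pi\mathbb Z\}$ has minimum distance one and packing density $\Delta_p$. Its covolume is $(2\pi)^p\Delta_p/|B_{1/2}|$.

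If $f\in\mathcal B_1$, then $\hat f$ vanishes at every nonzero dual point. So for almost every $u$,

$$\sum_{l\in\mathcal L}f(u+l)=\frac{\int f}{\operatorname{covol}(\mathcal L)}.$$

When $\int f<0$, almost every coset of $\mathcal L$ meets $\{f<0\}$. This gives the lower bound.

The first Dirichlet eigenvalue of $B_{1/2}$ is $(2j)^2$. For $r>2j$, choose a smooth real even $\psi$ supported in $B_{1/2}$ with $\|\nabla\psi\|_2^2<r^2\|\psi\|_2^2$. Then $f(u)=(|u|^2-r^2)\hat\psi(u)^2$ lies in $\mathcal B_1$ and is nonnegative outside $B_r$. It has negative integral by Plancherel. This gives the upper bound.

For $p=1$ we have $\Delta_1=1$ and $j=\pi/2$. For $p=2$ we have $\Delta_2=\pi/\sqrt{12}$ and $j=2.4048\ldots$ □

**Lemma B.1 (Strict positivity).** *If $f\in\mathcal B_K$ is not identically zero and $|\{f<0\}|<v_pK^{-p}$, then $\int f>0$.*

*Proof.* Rescale to $K=1$ and put $E=\{f<0\}$. Choose $\delta\in(0,1)$ with $|E|<v_p(1+\delta)^{-p}$. Let $\psi\ge0$ be any trigonometric polynomial with frequencies in $B_\delta$. Then $f\psi\in\mathcal B_{1+\delta}$ is nonnegative off $E$, so $\int f\psi\ge0$ by the definition of $v_p$. In particular $\int f\ge0$.

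Suppose $\int f=0$. Applying the inequality to both $\psi$ and $\|\psi\|_\infty-\psi$ gives $\int f\psi=0$. Hence, for every $r$,

$$\|f\psi\|_1=2\int_E|f|\psi\le2\int_{B_r}|f|\psi+C|E\setminus B_r|\,\|f\psi\|_1,$$

where $C$ does not depend on $\psi$. Fix $r$ with $C|E\setminus B_r|\le\frac12$. Then $\int|f|\psi\le4\int_{B_r}|f|\psi$ for all such $\psi$.

Take $\psi(u)=(\sum_it^{-2}\sin^2(tu_i))^k$ and let $t\to0$. Fatou's lemma gives $\int|f||u|^{2k}\le4r^{2k}\|f\|_1$ for every $k$. Thus $f$ vanishes outside $B_r$. Since $f$ is entire, it is zero, a contradiction. □

**Proof of Lemma 5.1.** Choose $\delta\in(0,1)$ with $v<v_p(1+\delta)^{-p}$, and put $\phi(u)=\delta^pw(\delta u)$. Poisson summation gives $\sum_{k\in\mathbb Z^p}\phi(u-k)=1$. Let

$$D=\sup_u\sum_k|u-k|\,\phi(u-k)<\infty.$$

*Step 1 (a compact family).* Define

$$\mathcal C_M=\Big\{g\in\mathcal B_{1+\delta}:\ \|g\|_1=1,\ \int|u||g(u)|\,du\le M\Big\}.$$

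This family is uniformly bounded, equicontinuous, tight and closed, so it is compact in $L^1$. On it, $L^1$ convergence implies uniform convergence. Hence $g\mapsto|\{g<0\}|$ is lower semicontinuous.

The set $\{g\in\mathcal C_{2D}:|\{g<0\}|\le v\}$ is therefore compact. By Lemma B.1 there is $\epsilon\in(0,\frac14)$ such that $\int g>4\epsilon$ on this set. Put

$$\mathcal F=\Big\{g\in\mathcal C_{2D}:\int g\le4\epsilon\Big\}\cup\Big\{g\in\mathcal C_{D/\epsilon}:\int g\le0\Big\}.$$

Then $\mathcal F$ is compact, and every $g\in\mathcal F$ has $|\{g<0\}|>v$. For the first part this follows from the choice of $\epsilon$, and for the second from Lemma B.1.

*Step 2 (the list).* For $g\in\mathcal F$, choose a finite union $H_g$ of closed cubes inside $\{g<0\}$ with $|H_g|>v$. All members of $\mathcal F$ close enough to $g$ are negative throughout $H_g$. A finite subcover gives $\mathcal H$ such that every member of $\mathcal F$ is negative throughout some $H\in\mathcal H$.

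*Step 3 (summation).* Let $S$ and $f$ be as in the statement, with $\|f\|_1=1$. The functions $f_k(u)=f(u+k)\phi(u)$ lie in $\mathcal B_{1+\delta}$ and satisfy

$$\sum_k\int f_k=\int f,\qquad\sum_k\|f_k\|_1=1,\qquad\sum_k\int|u||f_k|\le D.$$

Each $f_k$ is nonnegative at some point of each $H\in\mathcal H$. So $g_k=f_k/\|f_k\|_1$ is not in $\mathcal F$.

Give index $k$ the weight $\|f_k\|_1$. By Markov's inequality, the indices with $g_k\in\mathcal C_{2D}$ have weight at least $\frac12$, and for them $\int g_k>4\epsilon$. The indices with $g_k\notin\mathcal C_{D/\epsilon}$ have weight at most $\epsilon$, and for them $\int g_k\ge-1$. All other indices have $\int g_k>0$. Therefore $\int f\ge2\epsilon-\epsilon=\epsilon$. □

## C Proof of Proposition 4.1

In this appendix $z_j$ denotes the vacant points. Put $\chi_j=\chi_{z_j}$, $U_j=\chi_j(B_R)$ and $U=\bigcup_jU_j$.

*Step 1 (a witness on the latent space).* Let $f(u)=F(Ku)w(u)$. Then $f\in\mathcal B_{K+1}$, and $\|\hat f\|_1\le C$ by Young's inequality. Define $f^*=f\circ\chi_j^{-1}$ on $U_j$ and $f^*=0$ off $U$. Vacancy gives $f^*\ge0$ on $\mathcal D$.

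Substitute $t=Ku$. Dominated convergence and uniform continuity of the prior density give, uniformly in $j$,

$$K^pm^{p/2}\int_{U_j}f^*\,d\bar\pi=\frac{d\bar\pi}{d\,\mathrm{vol}}(z_j)\,w(0)\int F+o(1).$$

Hence $\int f^*d\bar\pi\le-c\vartheta K^{-p}$.

*Step 2 (deconvolution).* Define the real function

$$g(u)=\mathbb Ef(u+iW)=(2\pi)^{-p}\int\hat f(\xi)e^{|\xi|^2/2}e^{i\xi\cdot u}d\xi.$$

We have $|F(K(u+it))|\le Ce^{K|t|}$ and $\mathbb Ee^{a|W|}\le e^{a\sqrt p+a^2/2}$ for $a\ge0$. With Lemma A.1 these give

$$|g(u)|\le\Gamma e^{-c\sqrt{|u|}},\qquad\Gamma:=e^{K^2/2+CK}.$$

Let $J_j$ be the Jacobian of $\eta\circ\chi^0_{z_j}$ at $0$, and put $Z_j=J_j^\top\Xi_{z_j}$. The normalization of the chart says that $J_j^\top\nabla^2A(\eta(z_j))J_j=\mathrm{Id}$. For $x=\chi_j(u)$ with $|u|\le R$, and for $|\xi|\le K+1$, Taylor expansion gives

$$\begin{aligned}\log\mathbb E_xe^{i\xi\cdot Z_j}&=m\big[A(\eta(x)+iJ_j\xi/\sqrt m)-A(\eta(x))\big]-i\sqrt m\,\xi^\top J_j^\top\mu(z_j)\\&=i\xi\cdot u-|\xi|^2/2+O(R^3/\sqrt m).\end{aligned}$$

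The error is multiplicative in the characteristic function, so the factor $e^{|\xi|^2/2}$ in $g$ does not amplify it. Thus

$$\mathbb E_xg(Z_j)=f(u)+O(R^3/\sqrt m).\tag{5}$$

*Step 3 (a global statistic).* Let $\mathcal Y_j=\{|\Xi_{z_j}|\le C_1R\}$. Choose $C_1$ so that $x\in U_j$ and $|\Xi_x|\le R$ imply $\mathcal Y_j$. These events are disjoint because the $z_j$ are $R^2$-separated. Write $\mathcal Y$ for their union, and put

$$\Psi=\sum_j\big(g(Z_j)+m^{-1/3}\big)\mathbf 1_{\mathcal Y_j},\qquad|\Psi|\le2\Gamma\,\mathbf 1_{\mathcal Y}.$$

Fix $x\in\mathcal X$. If $x\in U_j$, inserting $\mathbf 1_{\mathcal Y_j}$ in (5) changes the mean by $o(\tau)$, by (4).

Now consider the indices with $x\notin U_j$. Suppose $|\Xi_x|\le c_1R$ for a small constant $c_1$, and suppose $\mathcal Y_j$ occurs. Then $x=\chi_j(u)$ with $R<|u|\le CR$, and

$$Z_j=u+J_j^\top\Xi_x+o(1)$$

has norm at least $R/2$. At most one $\mathcal Y_j$ occurs. So these indices together contribute at most $\Gamma(e^{-c\sqrt R}+Ce^{-cR^2})=o(\tau)$ to $\mathbb E_x\sum_j|g(Z_j)|\mathbf 1_{\mathcal Y_j}$. Uniformly in $x$, therefore,

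$$\mathbb E_x\Psi=f^*(x)+m^{-1/3}P_x(\mathcal Y)+o(m^{-1/3})\mathbf 1_U(x)+o(\tau).$$

On $U$ we have $P_x(\mathcal Y)\ge\frac12$. Hence $\mathbb E_Q\Psi\ge-\tau$ for every probability measure $Q$ on $\mathcal D$.

By (4), $\bar\pi(U)+P_{\bar\pi}(\mathcal Y)\le CR^p\vartheta$. Since $m^{-1/3}R^p=o(K^{-p})$ and $\tau=o(\vartheta K^{-p})$, Step 1 gives

$$\mathbb E_Q\Psi-\mathbb E_{\bar\pi}\Psi\ge c\vartheta K^{-p}.$$

*Step 4 (divergence).* Let $d_H^2=\int(\sqrt{dP_Q}-\sqrt{dP_{\bar\pi}})^2$, which is at most $\mathcal R(Q)$. Cauchy–Schwarz and the triangle inequality give

$$c\vartheta K^{-p}\le2\Gamma\int_{\mathcal Y}|dP_Q-dP_{\bar\pi}|\le2\Gamma d_H\Big(2\sqrt{P_{\bar\pi}(\mathcal Y)}+d_H\Big).$$

Whichever term on the right is larger, $d_H^2\ge\lambda^{-C}\vartheta\,\Gamma^{-2}$. □

## D Proof of Proposition 5.2

Write $\|Q\|$ for the mass of a positive measure. Since $\bar K=O(\lambda)$, we have $\tau\le\Sigma\le1$.

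*Step 1 (splitting the prior).* Let $\omega_j$ be the image of $w(u)\mathbf 1_{B_R}(u)\,du$ under $\chi_j$, and let $\omega=\sum_ja_j\omega_j$. Then

$$\frac{d\omega}{d\bar\pi}(x)=(1+o(1))\sum_{j:\,x\in\chi_j(B_R)}m^{p/2}\,\mathrm{vol}(C_j)\,w(\chi_j^{-1}(x)).$$

For these $j$ and any point $\chi_x(t)\in C_j$, we have $|\chi_j^{-1}(x)|=|t|+o(1)$. The window is radial, uniformly continuous and bounded by $Ce^{-c\sqrt{|t|}}$. The sum thus converges to $\int w=1$, uniformly in $x$.

Put $h=d\bar\pi/d\omega=1+o(1)$ and $\pi_j=h\,\omega_j$. Then $\bar\pi=\sum_ja_j\pi_j$ exactly. Let $h_j=h\circ\chi_j$ on $B_R$ and $h_j=1$ elsewhere.

*Step 2 (local weights).* If $K_j=0$, set $Q_j=0$. Otherwise, let $g\in\mathbb R+\mathcal B_{K_j}$ be nonnegative on $S_j$. Then $gw\in\mathcal B_{K_j+1}$. Lemma 5.1, after rescaling, gives

$$\int gwh_j\ge\big(\epsilon-\|h_j-1\|_\infty\big)\|gw\|_1\ge0.$$

So $g\mapsto\int gwh_j$ defines a positive functional on a subspace of $C(S_j\cup\{\infty\})$ that contains the constants. By the Hahn–Banach and Riesz theorems, it is represented by a positive measure $\nu_j$ on this compact space.

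The function $\psi=\mathbf 1_{B_{2R/3}}*w$ lies in $\mathcal B_1$ and takes values in $[0,1]$. It is within $Ce^{-c\sqrt R}$ of one on $B_{R/3}$ and of zero for $|u|\ge R$. Testing against $1-\psi$ shows that $\nu_j$ gives mass at most $Ce^{-c\sqrt R}$ to $\{|u|\ge R\}\cup\{\infty\}$.

Discard that mass, and let $Q_j$ be the image of the rest under $\chi_j$. Then $Q_j$ is supported on $\mathcal D$, and

$$\Big|\int g\circ\chi_j^{-1}\,d(Q_j-\pi_j)\Big|\le\tau\|g\|_\infty\quad\text{for all }g\in\mathbb R+\mathcal B_{K_j}.\tag{6}$$

Put $Q'=\sum_ja_jQ_j$. Taking $g=1$ gives $\|Q_j\|,\|\pi_j\|\le2$ and

$$1-\tau-2\Sigma\le\|Q'\|\le1+\tau.$$

*Step 3 (the likelihood ratio).* Let

$$r'(y)=\frac{dP_{Q'}}{dP_{\bar\pi}}(y)=\frac{\int L_y\,dQ'}{\int L_y\,d\bar\pi}.$$

For $y\in\mathcal G$, call $j$ *near* if $d_m(z_j,\hat x)\le2R$. For near $j$, Lemma A.2(c) and (6) give

$$\Big|\int L_y\,d(Q_j-\pi_j)\Big|\le Ce^{C\bar K}e^{-K_j^2/2}.$$

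This is trivially true also when $K_j=0$. By Lemma A.2(b), the other indices contribute at most $\tau m^{-p/2}$ to $|\int L_y\,d(Q'-\bar\pi)|$.

The near indices have $\sum a_j\le CR^pm^{-p/2}$. Cauchy–Schwarz therefore gives, on $\mathcal G$,

$$(r'-1)^2\le CR^pe^{C\bar K}m^{p/2}\sum_{j\text{ near}}a_je^{-K_j^2}+C\tau^2.\tag{7}$$

Draw $X\sim\bar\pi$ and $y\sim P_X$. The right side of (7) is always at most $\lambda^Ce^{C\bar K}$, so the event $|\Xi_X|>R$ contributes $o(\tau)$ to its mean. On the complementary event, Lemma A.2(a) shows that $j$ can be near only if $d_m(X,z_j)\le CR$. This has probability at most $CR^pm^{-p/2}$. Hence

$$\mathcal E:=\mathbb E_{\bar\pi}[(r'-1)^2;\mathcal G]\le\lambda^Ce^{C\bar K}\Sigma.$$

*Step 4 (a fallback dictionary).* Let $Q^0$ be the image of $\bar\pi$ under a nearest-key map, and put $r^0=dP_{Q^0}/dP_{\bar\pi}$. The function $t\mapsto t(\log_+t)^b$ is convex, so $(P,P')\mapsto\mathbb E_P(\log_+\frac{dP}{dP'})^b$ is jointly convex. Also

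$$\log\frac{dP_x}{dP_{x'}}\le C\big(d_m(x,x')^2+d_m(x,x')|\Xi_x|\big).$$

Apply this with $x'$ the key nearest to $x$, and average over $x\sim\bar\pi$. We obtain

$$\|\log_+(1/r^0)\|_{L^b(P_{\bar\pi})}\le CM_b.$$

*Step 5 (assembly).* Define the probability measure $Q=(1-2\tau)Q'+\beta Q^0$, where $\beta=1-(1-2\tau)\|Q'\|\ge\tau$. Let $r=dP_Q/dP_{\bar\pi}$ and $\mathcal A=\mathcal G\cap\{r'\ge\frac12\}$. Then $P_{\bar\pi}(\mathcal A^c)\le\tau+4\mathcal E$.

On $\mathcal A$ we have $-\log r\le3\tau+(1-r')+(r'-1)^2$. Since $r'<1$ on $\mathcal G\setminus\mathcal A$,

$$\mathbb E_{\bar\pi}[1-r';\mathcal A]\le1-\|Q'\|+P_{Q'}(\mathcal G^c)\le2\Sigma+2\tau.$$

On $\mathcal A^c$ we have $-\log r\le\lambda^3+\log_+(1/r^0)$. Hölder's inequality now gives

$$\mathcal R(Q)=\mathbb E_{\bar\pi}[-\log r]\le5\tau+2\Sigma+\mathcal E+(\lambda^3+CM_b)(\tau+4\mathcal E)^{1-1/b}.$$

Step 3 completes the proof. □

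## E Proofs for Section 3

**Proof of Theorem 3.1.** Write $I=I_m$, and fix a small $\delta>0$ with $1/\delta$ an integer. By (3), $\log\lambda=o(I)$ and $I=O(\lambda^2)$.

*Lower bound on the regret.* Choose $F\in\mathcal B_1$ with $\int F<0$ and $|\{F<0\}|\le(1+\delta)v_p$. Put

$$s=(1-\delta)s_*,\qquad K=\big((1+\delta)^3v_p\lambda/s\big)^{1/p}.$$

Then $K\to\infty$, $K=O(\lambda)$ and $s+K^2\le(1+O(\delta))I$.

The open set $\{\varrho<(1+\delta)\min\varrho\}$ contains $N\ge cm^{p/2}R^{-2p}$ points at mutual $d_m$-distance at least $R^2$. Let $\kappa_j$ be the probability that a single key falls in the set whose emptiness makes the $j$-th point vacant. Then $\kappa_j\to0$ uniformly, and

$$n\kappa_j\le(1+o(1))(1+\delta)^2v_p\lambda K^{-p}=\frac{(1+o(1))\,s}{1+\delta}.$$

Each point is thus vacant with probability at least $e^{-s}$.

The sets are disjoint, and $(1-\kappa_i-\kappa_j)^n\le(1-\kappa_i)^n(1-\kappa_j)^n$. So the number of vacant points has variance at most its mean. That mean is at least $Ne^{-s}\ge m^{\delta p/2-o(1)}\to\infty$. By Chebyshev's inequality, at least $Ne^{-s}/2$ points are vacant with probability tending to one.

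Proposition 4.1 applies with $\vartheta\ge\lambda^{-C}e^{-s}\ge\sqrt\tau$ and gives

$$-\log\mathcal R^*(\mathcal D_n)\le(1+O(\delta)+o(1))I.$$

*Upper bound on the regret.* Use Lemma 5.1 with $v=(1-\delta)v_p$. For $l=1,\dots,1/\delta$, put

$$K^{(l)}=l\delta\sqrt I,\qquad t_l=(1-2\delta)v_p\lambda\,(K^{(l)})^{-p},\qquad\vartheta_l=\sum_{j\text{ not }K^{(l)}\text{-full}}a_j.$$

If site $j$ is not $K^{(l)}$-full, then some set $(k+H)/(K^{(l)}+1)$ lies in $B_R$ and its image under $\chi_j$ contains no key. There are at most $\lambda^C$ such sets. Each image is empty with probability at most

$$\exp\{-(1-o(1))\,v\lambda\,(K^{(l)}+1)^{-p}\}\le e^{-t_l}.$$

Hence $\mathbb E\vartheta_l\le\lambda^Ce^{-t_l}$. By Markov's inequality, with probability tending to one,

$$\vartheta_l\le\lambda^{C+1}e^{-t_l}\quad\text{for every }l.\tag{8}$$

Work on this event. If $\vartheta_l>0$, then $\vartheta_l\ge c\lambda^{-p}m^{-p/2}$, and (8) forces $t_l\le(1+o(1))\frac p2\log m$. So $s=(1-\delta)t_l$ is admissible in the definition of $I$, and

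$$I\le t_l+(1+O(\delta))(K^{(l)})^2.$$

Since $(K^{(l)})^2\le I$, we conclude, whether or not $\vartheta_l$ vanishes, that

$$\vartheta_l\,e^{-(K^{(l)})^2}\le\lambda^{C+1}e^{-(1-O(\delta))I}.$$

Let $K_j$ be the largest level $K^{(l)}$ at which site $j$ is full, or $0$ if there is none. A site below the top level fails at the next level. Consecutive squared levels differ by at most $2\delta I$. Therefore

$$\Sigma\le e^{-I}+e^{2\delta I}\sum_l\vartheta_l\,e^{-(K^{(l)})^2}\le e^{-(1-O(\delta)-o(1))I}.$$

Finally, $\mathbb P(d_m(x,\mathcal D_n)>t)\le e^{-c\lambda t^p}$ for all $x$ and $t$, so $M_b=O_P(1)$. Proposition 5.2 with $b=1/\delta$ and $\bar K\le\sqrt I$ gives

$$-\log\mathcal R^*(\mathcal D_n)\ge(1-O(\delta)-o_P(1))I.$$

Letting $\delta\downarrow0$ proves the theorem. □

**Proof of Corollary 3.3.** We have $I_m(\lambda)\ge\ell$ exactly when $v_p\lambda\ge s(\ell-s)^{p/2}$ for all $0<s\le\min\{\ell,\frac p2\log m\}$. The right side is largest at $s=s_\varepsilon$. So the value $\lambda^*$ corresponding to $n^*$ satisfies $I_m(\lambda^*)=\ell$. It also satisfies (2).

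For $a>1$, substituting $s=a^{2/(p+2)}s'$ gives $I_m(a\lambda)\ge a^{2/(p+2)}I_m(\lambda)$. Thus $I_m((1+\delta)\lambda^*)/\ell$ stays above a constant greater than one, and $I_m((1-\delta)\lambda^*)/\ell$ stays below a constant less than one. Apply Theorem 3.1 at these two prompt lengths. Adding keys cannot increase $\mathcal R^*$, which covers all other lengths. □

**Proof of Proposition 3.4.** (a) There is an $n$-point net with $d_m$-covering radius $C\lambda^{-1/p}$. Every $H\in\mathcal H$ contains a ball of a fixed radius. So every site is $K$-full for $K=c\lambda^{1/p}$ with $c$ small. Proposition 5.2 gives regret at most $\exp(-c'\lambda^{2/p})$.

Conversely, take $F$ from the upper bound in Lemma 2.2, so that $\{F<0\}\subset B_r$. Let $K=C_2\lambda^{1/p}$. For any $n$ keys, the points within $d_m$-distance $2r/K$ of a key have volume at most $C\lambda K^{-p}$. For large $C_2$ this is at most half of $\mathrm{vol}(\mathcal X)$. The remaining points are $K$-vacant, and they include at least $cm^{p/2}R^{-2p}$ points that are $R^2$-separated. Proposition 4.1 gives regret at least $\exp(-C\lambda^{2/p})$.

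(b) Fix $y\in\mathcal G$. The likelihood ratio of the unbiased dictionary is

$$r(y)=\frac1n\sum_i\frac{L_y(x_i)}{\int L_y\,d\bar\pi}.$$

The summands are i.i.d. with mean one. By Lemma A.2(b), they have variance of order $m^{p/2}$ and are bounded by $Cm^{p/2}$. Over the prompt, therefore, $\mathbb E(r-1)^2\asymp1/\lambda$ and $\mathbb E(r-1)^4\le C/\lambda^2$.

By the Paley–Zygmund inequality, $|r-1|\ge c/\sqrt\lambda$ with probability at least $c$. Hence $\mathbb E[r-1-\log r]\ge c/\lambda$. The regret is the $P_{\bar\pi}$-mean of the nonnegative function $r-1-\log r$, and $P_{\bar\pi}(\mathcal G)\to1$. □
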